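# PAR-FL: Matching Excess Risk Bounds for Private and Robust Strongly Convex Federated Learning in High Dimension, Without Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ying et al. bound the excess empirical risk of their private federated learning framework BIT-FL by $\mathcal O(\ln n_{\min}/n_{\min}^{3/2}+\ln n/n)$, assuming a smooth, strongly convex objective and honest selected trainers. This paper sharpens the bound and removes the smoothness and honesty assumptions. Suppose that $m$ workers hold $n$ records, the loss is $G$-Lipschitz on $\mathbb R^d$, and the objective is $\varphi$-strongly convex with gradient heterogeneity at most $\zeta$. Up to $b=\alpha m$ workers, registering at most $\alpha n$ records, are Byzantine, where $\alpha$ is bounded away from $1/2$. The proposed protocol, PAR-FL, gives every honest worker $\rho$-zero-concentrated differential privacy for $\rho\le1$. With probability $9/10$, its excess risk is**

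$$\mathcal O\Big(\frac{G^2\,(md+b^2\ln^{3/2}(e/\alpha))}{\varphi\rho n^2}+\frac{\min\{\alpha\zeta^2,\alpha^2G^2\}}{\varphi}\Big).$$

**For equal dataset sizes and $\zeta\ge Gm/n$, we prove a lower bound of the same form without the logarithm, capped at the trivial risk $G^2/\varphi$. In that setting the minimax rate is therefore determined up to constants whenever $d\ge b$. The general protocol is not claimed to be efficient. A version based on convex programming replaces $b^2\ln^{3/2}(e/\alpha)$ by $mb$ and the minimum by $\alpha\zeta^2$.**

***Index Terms*—Federated learning, differential privacy, Byzantine robustness, excess empirical risk, minimax rate.**

## I. Introduction

In federated learning (FL), workers train a common model by exchanging updates instead of records. When the updates are written to a public ledger, anyone can read them and a malicious worker can submit false ones. BIT-FL [1] counters these threats with Gaussian noise and a validation procedure. Its accuracy theorem [1, Theorem 3] gives excess empirical risk $\mathcal O(\ln n_{\min}/n_{\min}^{3/2}+\ln n/n)$, where $n_{\min}$ is the smallest dataset size.

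### A. Motivation

That theorem leaves three questions open.

The first concerns the rate. The bound decays no faster than $\ln n/n$, and a single small dataset can dominate it.

The second concerns malicious trainers. The theorem assumes that all selected trainers are honest, although privacy noise can hide a small, persistent bias from validation. The closest guarantee that allows Byzantine workers [2], [3] pays a factor of the condition number, and its joint cost of privacy and robustness is linear in $\alpha$.

The third concerns smoothness. Nonsmooth or ill-conditioned objectives need many steps, so each step needs more noise. If steps are validated separately, the bias that can be hidden grows with this noise.

### B. Contributions

We propose Private And Robust FL (PAR-FL). Under the assumptions of Sections III and IV, the results are as follows.

- *Validation Procedure:* The contract maintains a shrinking convex set of plausible worker weights. It chooses the next model by maximizing a regularized regret jointly over weights and models. This function is concave on the plausible set, and shrinking the set cannot increase its maximum.
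- *Training Procedure:* The risk bound needs neither smoothness nor equal dataset sizes. At fixed confidence, it contains no condition number and no logarithm of $n$ or of the number of steps.
- *Optimality:* For equal sizes and $\zeta\ge Gm/n$, a lower bound matches the rate up to constants if $d\ge b$, and within $\ln^{3/2}(e/\alpha)$ otherwise.

TABLE I. Order of $\varphi\times$ excess risk. Here $U=G^2/(\rho n^2)$, $\Gamma^2=\min\{\alpha\zeta^2,\alpha^2G^2\}$, and $\kappa$ is the condition number. The last three rows are at constant confidence and are capped at $G^2$.

| Result | Restrictions | Bound |
|---|---|---|
| BIT-FL [1] | Smooth, honest trainers, other parameters fixed | $\ln n_{\min}/n_{\min}^{3/2}+\ln n/n$ |
| [4] with Gaussian noise | Equal sizes, $\zeta=0$, logarithms omitted | $U(md+b^2d)$ |
| [2], [3] with independent noise | Smooth, equal sizes | $\kappa U(md+mb)+\alpha\zeta^2$ |
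| Theorem 2 | Not claimed efficient | $U(md+b^2\ln^{3/2}(e/\alpha))+\Gamma^2$ |
| Theorem 3 | Uses convex programs | $U(md+mb)+\alpha\zeta^2$ |
| Theorem 4 (lower bound) | Equal sizes, $\zeta\ge Gm/n$ | $U(md+b^2)+\Gamma^2$ |

### C. Organization

Section II reviews earlier work, and Sections III and IV fix the setting. Section V describes PAR-FL, and Section VI states its guarantees. Section VII compares the bounds, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Works

*Private FL:* Lowy and Razaviyayn [5] and Gao et al. [6] obtain near-optimal rates without a trusted server when all workers are honest. The term $Umd$ is known from this line of work.

*Private and Robust FL:* Allouah et al. [2], [3] give the closest results, which Section VII discusses. Islamov et al. [7] also analyze smooth objectives. Xiang et al. [8] obtain matching bounds in a different model, with a trusted server and user-level privacy.

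*History-Based Validation:* Alistarh et al. [4] test each worker's cumulative gradients. Their adversarial error scales with the norm of the noise, which grows as $\sqrt d$ for the Gaussian mechanism. Kane et al. [9] maintain worker weights for online robust mean estimation. Their general guarantee loses a logarithm of the horizon and concerns the whole sequence of means.

*Tools Used Here:* Our test is a form of resilience [10]. Regularized-leader updates with proximal penalties [11], quadratic corrections to regret [12], and restarts [13], [14] are standard. The new step is the jointly concave problem over weights and models. The lower bound combines the packing method of [15], contamination and manipulation arguments [16], [17], the coupling of interactive systems [18], and the heterogeneity construction of [19].

## III. Preliminaries

### A. Federated Learning

Worker $i$ registers a public size $n_i\ge1$. Put $n=\sum_in_i$ and $p_i=n_i/n$. Each worker in the honest set $H$ holds a dataset $\mathcal D_i$ of its registered size. For $\theta\in\mathbb R^d$, define

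$$F_i(\theta)=\frac1{n_i}\sum_{z\in\mathcal D_i}f(\theta,z)+\frac\varphi2\|\theta\|^2,\qquad F=\frac{\sum_{i\in H}p_iF_i}{\sum_{i\in H}p_i}.\tag{1}$$

Let $\theta^*$ minimize $F$, and write $F^*=F(\theta^*)$.

**Assumption 1 ($G$-Lipschitz).** Each $f(\cdot,z)$ is $G$-Lipschitz. The loss is either differentiable or convex. In the latter case, $\nabla f$ denotes a fixed measurable choice of subgradient.

**Assumption 2 ($\varphi$-Strongly Convex).** $F$ is $\varphi$-strongly convex. This is automatic for convex losses.

**Assumption 3 (Heterogeneity).** A known $\zeta$ satisfies, for all $\theta$ and all unit vectors $a$,

$$\sum_{i\in H}p_i\langle\nabla F_i(\theta)-\nabla F(\theta),a\rangle^2\le\zeta^2.\tag{2}$$

The value $\zeta=2G$ is always valid, so arbitrary datasets are covered. If the loss has an $L$-Lipschitz gradient, set $\kappa=1+L/\varphi$. Otherwise set $\kappa=\infty$.

### B. Differential Privacy

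**Definition 1.** A protocol is *$\rho$-private* if the following holds for every honest worker and every behavior of all other parties, including the contract. Replacing one of the worker's records changes the law of the transcript by at most $\gamma\rho$ in Rényi divergence of each order $\gamma>1$.

This is zero-concentrated differential privacy. We use four facts from [15].

1. Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $s$ costs $s^2/(2\sigma^2)$.
2. Costs add under adaptive composition.
3. Replacing $k$ records costs at most $k^2\rho$.
4. Cost $\rho$ implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

Throughout, $0<\rho\le1$.

## IV. System Model and Threat Model

### A. System Overview

Workers have independent private coins and communicate through a public ledger. A contract, which holds no data, computes models from the ledger. Agreement on the ledger is assumed.

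### B. Threat Model

Fix an integer $b\ge0$ with $\alpha=b/m\le\alpha_0<1/2$. The Byzantine set $B=[m]\setminus H$ is chosen before training and satisfies $|B|\le b$ and $\sum_{i\in B}p_i\le\alpha$. Its members may collude, know all datasets, and read the current honest reports before sending their own. They cannot see future noise.

Constants, including those hidden by $\lesssim$ and $\mathcal O$, depend only on $\alpha_0$.

### C. Design Objectives

Let $\ell=\ln(e/\alpha)$ and $\Gamma=\min\{\sqrt\alpha\,\zeta,\alpha G\}$. For a failure probability $\beta\in(0,1/2]$, the target is a $\rho$-private protocol with excess risk $\mathcal O(\Delta^2/\varphi)$, where

$$\Delta^2=\frac{G^2\big(m(d+\ln(1/\beta))+b^2\ell^{3/2}\big)}{\rho n^2}+\Gamma^2.\tag{3}$$

Put $J=\lceil\sqrt\ell\,\rceil$. If $b=0$, read $b^2\ell^{3/2}=0$ and $J=1$.

## V. Framework Illustration

### A. Incentive Procedure

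PAR-FL accepts any selection rule that is independent of future noise and eventually selects every worker. This includes the non-uniform rule of [1]. A *step* holds the model fixed until every worker has been selected as a trainer. Each worker reports once per step, and a missing report counts as zero.

Suppose each worker is selected with conditional probability at least $\pi$ in each round. A step is unfinished after $r$ rounds with probability at most $m(1-\pi)^r$. It therefore lasts $\mathcal O(\ln(em)/\pi)$ rounds in expectation.

### B. Training Procedure

Let $C_*\ge1$ be the constant fixed in Appendix C, and let $K$ be the largest integer with $2^{-K}G\ge C_*\Delta$. If $K<0$, output $\hat\theta=0$. Otherwise set $c_0=0$ and run stages $k=0,\dots,K$.

In stage $k$, write $j=K-k+1$. Let $T$ be the least multiple of $J$ that is at least $\min\{2^{19}4^k,1024\kappa\}$, and set

$$D=D_k=\frac{G}{2^k\varphi},\qquad\eta=\frac{128}{\varphi T},\qquad\sigma^2=\frac{4j^2G^2T}{\rho n^2},\qquad\beta'=8^{-j}\beta.\tag{4}$$

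Let $\mathbb B$ be the ball of radius $D$ about $c_k$, and start from $\theta_1=c_k$. At step $t$, honest worker $i$ reports

$$y_{i,t}=p_i\nabla F_i(\theta_t)+\sigma Z_{i,t},\tag{5}$$

with fresh $Z_{i,t}\sim\mathcal N(0,I_d)$. The validation procedure then produces $\theta_{t+1}\in\mathbb B$. The stage returns $c_{k+1}=T^{-1}\sum_{t\le T}\theta_t$, and the final output is $\hat\theta=c_{K+1}$.

### C. Validation Procedure

*Weights:* Put $v_i=(p_i+1/m)/2$. Then $\sum_iv_i=1$, $p_i\le2v_i$ and $1/v_i\le2m$. Each stage starts with

$$W_0=\Big\{w\in[0,1]^m:\ \sum_ip_iw_i=1-\alpha,\ \ \sum_iv_i(1-w_i)\le2\alpha\Big\}.\tag{6}$$

This set contains the *honest weight* $w^*=(1-\alpha)\mathbf 1_H/\sum_{i\in H}p_i$.

Split the stage into $J$ blocks of length $\tau=T/J$. Let $I_t$ consist of the steps up to $t$ in the block containing $t$. Write

$$Y_{i,t}=\sum_{s\in I_t}y_{i,s},\qquad y_t(w)=\sum_iw_iy_{i,t},\qquad Y_t(w)=\sum_iw_iY_{i,t}.$$

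*Test:* At step $t$, a pair $(w,\mu)$ with $\mu\in\mathbb R^d$ *passes at level $x$* if, for every unit vector $a$,

$$\sum_iv_iw_i\Big(\frac{|\langle Y_{i,t}-p_i\mu,a\rangle|}{v_i}-\frac x\alpha\Big)_+^2\le\frac{x^2}\alpha.\tag{7}$$

For fixed $\mu$, this is a family of linear constraints on $w$. We use the levels

$$\omega=6\sigma\sqrt{b\tau\lambda}+4\tau\Gamma,\qquad\bar\omega=\Big(1+\frac8{1-2\alpha}\Big)\omega,\tag{8}$$

where $\lambda=(b+d)\ln9+b\ell+\ln(J/\beta')$.

*Objective:* Let $\mathrm{kl}$ be binary relative entropy, and let $w^{(r)}$ be the weight chosen at step $r$. Define

$$h(w)=\frac{4\bar\omega^2}\alpha\sum_iv_i\,\mathrm{kl}(1-w_i\,\|\,\alpha),\qquad R_t(w)=2h(w)+J\sum_{\substack{r=\tau,2\tau,\dots\\ r<t}}\|Y_r(w-w^{(r)})\|^2,\tag{9}$$

$$\Psi_t(w,u)=\sum_{s\le t}\Big(\langle y_s(w),\theta_s-u\rangle-\eta\|y_s(w)\|^2\Big)-\frac{\|u-c_k\|^2}{2\eta}-2\eta R_t(w).\tag{10}$$

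**Algorithm 1: PAR-FL → Validation Procedure at step $t$.**

1. Find $\mu_t$ such that $(w,\mu_t)$ passes at level $\omega$ for some $w\in W_0$.
2. Let $W_t$ be the set of $w\in W_{t-1}$ for which $(w,\mu_t)$ passes at level $\bar\omega$.
3. Let $(w^{(t)},\theta_{t+1})$ maximize $\Psi_t$ over $W_t\times\mathbb B$.

All choices follow fixed measurable rules. If $\mu_t$ does not exist or $W_t$ is empty, the stage *aborts* and uses $c_k$ for its remaining queries. If $b=0$, omit the tests and take $W_t=\{\mathbf 1\}$, $R_t=0$ and $\bar\omega=0$.

## VI. Theoretical Analysis

This section establishes privacy (Theorem 1), accuracy (Theorems 2 and 3) and a lower bound (Theorem 4).

### A. Analysis of Validation Procedure

**Lemma 1.** Conditionally on all earlier stages, with probability at least $1-\beta'$, a stage does not abort and $w^*\in W_T$.

*Proof.* See Appendix A. □

**Lemma 2.** For arbitrary reports, $\Psi_t$ is concave on $W_t\times\mathbb B$. If the stage does not abort, then all $w\in W_T$ and $u\in\mathbb B$ satisfy

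$$\sum_{t\le T}\langle y_t(w),\theta_t-u\rangle\le\frac{D^2}{2\eta}+\eta\sum_{t\le T}\|y_t(w)\|^2+130\,\eta J^2\bar\omega^2.\tag{11}$$

*Proof.* See Appendix B. □

**Remark 1.** At $w=w^*$, both sums in (11) contain only honest reports. The contract obtains this inequality without identifying $H$.

### B. Analysis of Training Procedure

**Theorem 1 (Differential Privacy of Reports).** PAR-FL is $\rho$-private. For $\epsilon,\delta\in(0,1)$, the choice $\rho=\epsilon^2/(8\ln(e/\delta))$ gives every honest worker $(\epsilon,\delta)$-differential privacy.

*Proof.* At any query point, $p_i\nabla F_i$ has sensitivity at most $2G/n$. Stage $k$ therefore costs $2G^2T/(n^2\sigma^2)=\rho/(2j^2)$, and these costs sum to less than $\rho$. The last claim follows from $\epsilon^2/8+\epsilon/\sqrt2\le\epsilon$. □

**Theorem 2 (Training Accuracy).** Under Assumptions 1–3 and against every adversary of Section IV, PAR-FL satisfies, with probability at least $1-\beta$,

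$$F(\hat\theta)-F^*\le\frac C\varphi\min\{G^2,\Delta^2\}.\tag{12}$$

For $\beta=1/(2\min\{\kappa,n^2\})$, the same bound holds in expectation. The number of steps is $\mathcal O(G^2/\Delta^2+J\ln(2n))$. For smooth losses it is also $\mathcal O((\kappa+J)\ln(2n))$.

*Proof.* See Appendix C. □

We do not know an efficient implementation of test (7). A spectral test gives the following alternative.

**Theorem 3 (Convex Implementation).** Replace $b^2\ell^{3/2}$ by $mb$ and $\Gamma^2$ by $\alpha\zeta^2$ in (3), and take $J=1$. Then Theorems 1 and 2 hold for a variant of PAR-FL with $\mathcal O(n^2)$ steps. Each step runs a polynomial-time filter and solves one convex program in $m+d$ variables. The constraints are (6), a ball, and at most $T$ linear matrix inequalities of order $d$.

*Proof.* See Appendix D. □

### C. Analysis of Optimality

A protocol is *finite* if it sends a bounded number of messages from finite alphabets. Both the bound and the alphabets may be arbitrarily large.

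**Theorem 4 (Lower Bound).** Let $n_i=n_0$ for all $i$ and $\zeta\ge G/n_0$. Take $f(\theta,z)=-\langle\theta,z\rangle$ with $\|z\|\le G$. For every finite $\rho$-private protocol, there are datasets satisfying Assumptions 1–3 and an adversary of Section IV such that, with probability at least $1/8$,

$$F(\hat\theta)-F^*\ge\frac c\varphi\min\Big\{G^2,\ \frac{G^2(md+b^2)}{\rho n^2}+\Gamma^2\Big\}.\tag{13}$$

Here $c>0$ is an absolute constant.

*Proof.* See Appendix E. □

**Corollary 1.** Let $n_i=n_0$, $\zeta\ge G/n_0$ and $d\ge b$. The smallest excess risk that finite $\rho$-private protocols can guarantee with probability $9/10$ under Assumptions 1–3 is

$$\Theta\Big(\frac1\varphi\min\Big\{G^2,\ \frac{G^2md}{\rho n^2}+\min\{\alpha\zeta^2,\alpha^2G^2\}\Big\}\Big).$$

If also $\zeta\le\sqrt\alpha\,G$, the variant in Theorem 3 attains this rate.

*Proof.* Since $\alpha\ell^{3/2}\le2$, we have $b^2\ell^{3/2}\le2mb\le2md$. Apply Theorems 2–4 with $\beta=1/20$.

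To make either protocol finite, round the reports to a sufficiently fine and wide finite grid. This preserves privacy. With probability at least $19/20$, it moves every honest report by an arbitrarily small amount. Lemma 2 holds for arbitrary reports, and the perturbation is absorbed by the slack in (14) and the constant in (17) below. □

## VII. Performance Evaluation

The comparison here is analytical, and no experiments are reported.

*1) BIT-FL:* With smooth losses and honest trainers ($b=0$), Theorems 1 and 2 give

$$\mathbb E[F(\hat\theta)]-F^*\lesssim\frac{G^2m(d+\ln\kappa)\ln(e/\delta)}{\varphi\epsilon^2n^2}.$$

With the other parameters fixed, this is $\mathcal O(1/n^2)$ after $\mathcal O(\ln n)$ steps, regardless of $n_{\min}$. The noise variance in [1, Eq. (17)] is divided by the square of the number of aggregated trainers, whereas (5) protects each worker's reports on their own. In return for its accuracy, PAR-FL must hear from every worker in each step.

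*2) Robust Baselines:* In our notation, the bound of [2] is of order $(\kappa U(md+mb)+\alpha\zeta^2)/\varphi$. Theorem 3 removes the factor $\kappa$ and the need for smoothness. Theorem 2 also reduces $mb$ to $b^2\ell^{3/2}$.

For example, take $d=m^{1/2}$ and $b=m^{3/4}$. The coefficient of $U$ is of order $m^2$ from [4], $\kappa m^{7/4}$ from [2], and $m^{3/2}\ln^{3/2}m$ here. The lower bound is $m^{3/2}$.

This does not contradict the lower bound of [2], whose joint privacy–robustness term is linear in $\alpha$. That construction uses records of norm about $\alpha^{-1/2}$. After normalizing the gradient bound, its term is quadratic in $\alpha$.

## VIII. Conclusion

PAR-FL gives an excess risk bound for private, strongly convex FL with Byzantine workers, unequal datasets and nonsmooth Lipschitz losses. For equal sizes and $\zeta\ge G/n_0$, it is optimal up to constants when $d\ge b$. For $d<b$, a gap of at most $\ln^{3/2}(e/\alpha)$ remains. We do not prove optimality for unequal sizes or for the factor $\ln(e/\delta)$ under $(\epsilon,\delta)$-privacy. An efficient protocol attaining the full bound of Theorem 2 also remains open.

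## Appendix A: Proof of Lemma 1

Assume $b\ge1$, and put $\mu_t^*=\sum_{s\in I_t}\nabla F(\theta_s)$. For $i\in H$ and a unit vector $a$, we have $\langle Y_{i,t}-p_i\mu_t^*,a\rangle=\sigma z_i+p_io_i$, where

$$z_i=\sum_{s\in I_t}\langle Z_{i,s},a\rangle,\qquad o_i=\sum_{s\in I_t}\langle\nabla F_i(\theta_s)-\nabla F(\theta_s),a\rangle.$$

Write $\omega=\omega_1+\omega_2$ for the two summands in (8).

*Noise.* Fix a block, a set $S\subseteq H$ of size $b$, and unit vectors $x\in\mathbb R^S$ and $a\in\mathbb R^d$. As $t$ runs through the block, $\sum_{i\in S}x_iz_i$ is a standard Gaussian random walk. Its maximum exceeds $\sqrt{2\tau\lambda}$ with probability at most $e^{-\lambda}$.

Take a union bound over the $J$ blocks, the at most $e^{b\ell}$ sets, and $1/4$-nets of sizes at most $9^b$ and $9^d$. An operator norm is at most twice the maximum over such nets. Hence, with probability at least $1-\beta'$, we have $\sum_{i\in S}z_i^2\le8\tau\lambda$ for all $S$, $t$ and $a$. Assume this event.

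Since $1/v_i\le2m$, the inequality $\sigma|z_i|/v_i>\omega_1/\alpha$ forces $z_i^2>9\tau\lambda/b$. Fewer than $b$ indices can satisfy it. Therefore

$$\sum_{i\in H}v_i\Big(\frac{\sigma|z_i|}{v_i}-\frac{\omega_1}\alpha\Big)_+^2\le16m\sigma^2\tau\lambda=\frac49\cdot\frac{\omega_1^2}\alpha.\tag{14}$$

*Heterogeneity.* If $\Gamma=\alpha G$, then $p_i|o_i|/v_i\le4G\tau=\omega_2/\alpha$ for every $i\in H$. Otherwise $\Gamma=\sqrt\alpha\,\zeta$, and (2) with Minkowski's inequality gives

$$\sum_{i\in H}v_i(p_io_i/v_i)^2\le2\tau^2\zeta^2\le\omega_2^2/\alpha.$$

In either case, $(x+y)_+\le x_++y_+$ and Minkowski's inequality show that $(w^*,\mu_t^*)$ passes at level $\omega$. In particular, $\mu_t$ exists.

*The center.* Any pair $(w,\mu)$ passing at level $\omega$ satisfies, by Cauchy–Schwarz,

$$\sum_iw_i|\langle Y_{i,t}-p_i\mu,a\rangle|\le\frac\omega\alpha+\frac\omega{\sqrt\alpha}\le\frac{2\omega}\alpha.$$

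Let $w$ be the witness for $\mu_t$. By (6), $\sum_ip_i\min\{w_i,w_i^*\}\ge1-2\alpha$. Apply the last display to both pairs, with $a$ parallel to $\mu_t-\mu_t^*$. The triangle inequality gives

$$(1-2\alpha)\|\mu_t-\mu_t^*\|\le4\omega/\alpha.$$

Replacing $\mu_t^*$ by $\mu_t$ thus changes each normalized residual in (7) by at most $2\|\mu_t-\mu_t^*\|\le(\bar\omega-\omega)/\alpha$. So $(w^*,\mu_t)$ passes at level $\bar\omega$ at every step. □

## Appendix B: Proof of Lemma 2

We treat $b\ge1$. For $b=0$, all weight differences and penalties vanish, and the last three parts of the argument apply unchanged.

*Weight differences.* Let $w,w'\in W_t$ and $\xi=w'-w$. Indices with $\xi_i=0$ are omitted below. Since $\sum_ip_i\xi_i=0$, we have $Y_t(\xi)=\sum_i\xi_i(Y_{i,t}-p_i\mu_t)$.

Project on the direction of this vector and split each normalized residual at $\bar\omega/\alpha$. Cauchy–Schwarz and (7), applied to both $w$ and $w'$, give

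$$\|Y_t(\xi)\|\le\frac{\bar\omega}\alpha\sum_iv_i|\xi_i|+\Big(\frac{2\bar\omega^2}\alpha\sum_i\frac{v_i\xi_i^2}{w_i+w_i'}\Big)^{1/2}.\tag{15}$$

*Curvature of the penalty.* Put $w^x=w+x\xi$ for $0<x<1$, and let double primes denote second derivatives in $x$. We have $w_i^x\le w_i+w_i'$. Cauchy–Schwarz and (6) also give

$$\Big(\sum_iv_i|\xi_i|\Big)^2\le2\alpha\sum_i\frac{v_i\xi_i^2}{1-w_i^x}.$$

Squaring (15) therefore yields

$$\|Y_t(\xi)\|^2\le\frac{4\bar\omega^2}\alpha\sum_iv_i\xi_i^2\Big(\frac1{1-w_i^x}+\frac1{w_i^x}\Big)=h''.$$

The vector $V=\sum_{s\le t}y_s(\xi)$ is the sum of $Y_t(\xi)$ and fewer than $J$ earlier block sums $Y_r(\xi)$. Hence

$$\|V\|^2\le2h''+2J\sum_r\|Y_r(\xi)\|^2=R_t''.$$

*Joint concavity.* Consider a segment in $W_t\times\mathbb B$ with direction $(\xi,\nu)$. The terms $-\eta\|y_s(w)\|^2$ are concave, so

$$\Psi_t''\le-2\langle V,\nu\rangle-\frac{\|\nu\|^2}\eta-2\eta\|V\|^2\le-\frac{\|\nu\|^2}{2\eta}.$$

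As $\Psi_t$ is continuous, it is concave. Applying the curvature bound to segments that start at the maximizer gives

$$\Psi_t(w,u)\le\max_{W_t\times\mathbb B}\Psi_t-\frac{\|u-\theta_{t+1}\|^2}{4\eta}.\tag{16}$$

*Induction.* We claim that $\Psi_t(w,u)\le-\|u-\theta_{t+1}\|^2/(4\eta)$ on $W_t\times\mathbb B$. This holds for $t=0$, because $\theta_1=c_k$ and $R_0\ge0$. Suppose it holds at $t-1$. Since $W_t\subseteq W_{t-1}$ and $R_t\ge R_{t-1}$,

$$\Psi_t(w,u)\le-\frac{\|u-\theta_t\|^2}{4\eta}+\langle y_t(w),\theta_t-u\rangle-\eta\|y_t(w)\|^2\le0.$$

Now (16) gives the claim at $t$.

*Size of the penalty.* We have $\mathrm{kl}(x\|\alpha)\le x\ln(1/\alpha)+2\alpha$, so $h\le8\ell\bar\omega^2$ on $W_0$.

For $w\in W_T$, apply (15) at time $r$ to $w$ and $w^{(r)}$. Both sums in (15) are at most $4\alpha$, so $\|Y_r(w-w^{(r)})\|\le(4+\sqrt8)\bar\omega\le7\bar\omega$. Since $\ell\le J^2$, it follows that $R_T(w)\le65J^2\bar\omega^2$. Substituting this in $\Psi_T(w,u)\le0$ proves (11). □

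## Appendix C: Proof of Theorem 2

By (1) and Assumption 1, $\|\theta^*\|\le G/\varphi$ and $F(0)-F^*\le G^2/(2\varphi)$. This settles the case $K<0$.

Let $K\ge0$. Every iterate has norm at most $\sum_kD_k\le2G/\varphi$. Thus $g_t=\nabla F(\theta_t)$ has norm at most $3G$, and the excess risk never exceeds $5G^2/\varphi$.

*One stage.* Condition on the earlier stages, and suppose $\theta^*\in\mathbb B$. We have $y_t(w^*)=(1-\alpha)g_t+N_t$. Here $N_t$ is a centered isotropic Gaussian, independent of the past, with coordinate variance at most $m\sigma^2$.

By the chi-squared and Gaussian martingale tail bounds, each of the following fails with probability at most $\beta'$:

$$\sum_t\|N_t\|^2\le m\sigma^2\big(2dT+3\ln(1/\beta')\big),$$

$$-\sum_t\langle N_t,\theta_t-\theta^*\rangle\le2D\sigma\sqrt{2mT\ln(1/\beta')}\le\frac{D^2}{2\eta}+4\eta m\sigma^2T\ln(1/\beta').$$

Call the stage *successful* if both hold together with the conclusion of Lemma 1. This has probability at least $1-3\beta'$.

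Since $J\le2\sqrt\ell$, $\ln J\le\ell$ and $\alpha\sqrt\ell\le1$, (8) gives

$$J^2\bar\omega^2\lesssim\sigma^2T\,bJ\lambda+T^2\Gamma^2\lesssim\sigma^2T\big(m(d+\ln(1/\beta'))+b^2\ell^{3/2}\big)+T^2\Gamma^2.$$

By (4), the right side is $\mathcal O(j^3T^2\Delta^2)$.

Put $A=\sum_t\langle g_t,\theta_t-\theta^*\rangle\ge0$. On success, (11) at $(w^*,\theta^*)$ yields

$$\frac A2\le\frac{D^2}\eta+2\eta\sum_t\|g_t\|^2+C_1\eta j^3T^2\Delta^2.\tag{17}$$

By the choice of $T$, at least one of two cases holds.

- If $T\ge1024\kappa$, then $\eta\kappa\varphi\le1/8$. Co-coercivity gives $\|g_t\|^2\le\kappa\varphi\langle g_t,\theta_t-\theta^*\rangle$, so the middle term of (17) is at most $A/4$.
- If $T\ge2^{19}4^k$, the middle term is at most $18\eta TG^2\le T\varphi D^2/128$.

Also $D^2/\eta=T\varphi D^2/128$. In both cases, convexity gives

$$F(c_{k+1})-F^*\le\frac AT\le\frac{\varphi D_k^2}{16}+\frac{C_2j^3\Delta^2}\varphi,\tag{18}$$

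where $C_2\ge1$ does not depend on $C_*$.

*All stages.* Fix $C_*=\sqrt{32C_2}$. We have $\varphi D_k\ge2^{j-1}C_*\Delta$ and $j^3\le2\cdot4^{j-1}$. So the right side of (18) is at most $\varphi D_k^2/8$.

Strong convexity then gives $\|c_{k+1}-\theta^*\|\le D_{k+1}$, which is the hypothesis of the next stage. All stages succeed except with probability at most $3\beta\sum_{j\ge1}8^{-j}<\beta$. In that case $F(\hat\theta)-F^*\le\varphi D_K^2/8$. Since $\varphi D_K\le\min\{G,2C_*\Delta\}$, this proves (12).

*Expectation.* If $\beta=1/(2n^2)$, failures contribute $\mathcal O(G^2/(\varphi n^2))$. This is covered by (12), because $\Delta\ge G/n$.

Now let $\beta=1/(2\kappa)$. If the first failure occurs in stage $k$, then $\|\hat\theta-\theta^*\|\le3D_k$, so the excess risk is at most $9\kappa\varphi D_k^2/2$. Failures therefore contribute at most a constant times

$$\beta\kappa\varphi D_K^2\sum_{j\ge1}8^{-j}4^j\le\varphi D_K^2.$$

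Finally, the step counts follow by summing $T$ over the stages, using $2^K\le G/\Delta\le n$. □

## Appendix D: Proof of Theorem 3

Take $J=1$, $\Gamma=\sqrt\alpha\,\zeta$ and $\lambda=(m+d)\ln9+\ln(1/\beta')$. Replace (7) by the linear matrix inequality

$$\sum_i\frac{w_i}{v_i}(Y_{i,t}-p_i\mu)(Y_{i,t}-p_i\mu)^\top\preceq\frac{x^2}\alpha I.\tag{19}$$

Run the noise and heterogeneity estimates of Appendix A with $S=H$. They show that $(\mathbf 1_H,\mu_t^*)$ satisfies (19) at level $\omega$ for all $t$, with probability at least $1-\beta'$.

*The center.* We use the polynomial-time filter CAF [3, Section 4.2]. Its input is $N$ vectors and an integer $N'<N/2$. For every subset $S$ of $N-N'$ inputs, with mean $\bar x_S$ and empirical covariance $\Sigma_S$, its output $\hat x$ satisfies

$$\|\hat x-\bar x_S\|^2\le\frac{6N'}{N-N'}\Big(1+\frac{N'}{N-2N'}\Big)^2\|\Sigma_S\|_{\rm op}.$$

Fix an integer $M\ge2$ with $\alpha_0M/(M-1)<1/2$. Give CAF $\lfloor Mmp_i\rfloor$ copies of each $Y_{i,t}/p_i$, set $N'=Mb$, and let $\mu_t$ be its output. Then $N\ge(M-1)m$, and at most $N'$ copies are Byzantine.

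Every represented worker has $v_i\le Mp_i$. By (19), any $N-N'$ honest copies therefore have second moment $\mathcal O(\omega^2/\alpha)$ about $\mu_t^*$ in every direction. Hence $\|\mu_t-\mu_t^*\|\lesssim\omega/\sqrt\alpha$.

Since $\sum_ip_i^2/v_i\le2$, the pair $(w^*,\mu_t)$ satisfies (19) at level $\bar\omega=C_3\omega$ for a suitable constant $C_3$. Use this value of $\bar\omega$. Lemma 1 follows.

*The objective.* Under (19), inequality (15) holds without its first term. We may therefore take

$$h(w)=\frac{4\bar\omega^2}\alpha\sum_iv_i(w_i\ln w_i-w_i+1).$$

This satisfies $h''\ge\|Y_t(\xi)\|^2$ on $W_t$ and $0\le h\le8\bar\omega^2$ on $W_0$. So Lemma 2 holds, and maximizing $\Psi_t$ is a convex program. Finally,

$$\bar\omega^2\lesssim\sigma^2Tb\big(m+d+\ln(1/\beta')\big)+T^2\alpha\zeta^2.$$

Appendix C now applies with the modified $\Delta$. The privacy proof is unchanged. □

## Appendix E: Proof of Theorem 4

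Let $\bar z$ be the mean honest record and $\hat z=\varphi\hat\theta$. Then $F(\hat\theta)-F^*=\|\hat z-\bar z\|^2/(2\varphi)$.

Call $r$ *unavoidable* if some admissible instance has $\Pr(\|\hat z-\bar z\|\ge r)\ge1/8$. By averaging, it suffices to give a random instance that, with probability at least $1/8$, is admissible and has error at least $r$. We show that constant multiples of

$$G\min\Big\{1,\frac{\sqrt{md}}{\sqrt\rho\,n}\Big\},\qquad G\min\Big\{1,\frac b{\sqrt\rho\,n}\Big\},\qquad\Gamma\tag{20}$$

are unavoidable. The largest of the three gives (13).

*Strategies.* View the protocol as a finite tree of transcripts, listing simultaneous messages in a fixed order. A strategy of worker $i$ is described by the product $q_i(x)$ of its own message probabilities along each partial transcript $x$.

This function equals $1$ at the root. Where $i$ speaks, it is the sum of its values at the children. Elsewhere it is copied to the children. Conversely, every nonnegative function with these properties is a strategy. The probability of a transcript is the product of these functions over all parties.

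*Hard datasets.* For a unit vector $a$ and $k\in(0,1)\cup\{1,\dots,n_0\}$, define $\mathcal D(a,k)$ as follows. If $k$ is an integer, $k$ records equal $Ga$. If $k<1$, one record equals $Ga$ with probability $k$. All other records are zero.

Independent draws by the honest workers satisfy (2), since their means differ by at most $G/n_0$. For every $x>0$, there is an allowed $k$ between $\min\{x,n_0\}/2$ and $x$.

Under any behavior of the others, changing one worker's zero dataset to $\mathcal D(a,k)$ satisfies

$$\mathrm{KL}(\text{new transcript law}\,\|\,\text{old transcript law})\le7k^2\rho.\tag{21}$$

For integer $k$, this follows from group privacy. For $k<1$, the chi-squared divergence is at most $k^2(e^{2\rho}-1)\le7k^2\rho$.

Changing a single zero record to $Ga$ moves $\bar z$ by $G/n$. By Pinsker's inequality, it moves the transcript law by at most $1/\sqrt2$ in total variation. Since $(1-1/\sqrt2)/2>1/8$, the error $G/(2n)$ is unavoidable. When proving that a constant multiple of $kG/n_0$ is unavoidable, we may therefore assume $mk\ge400$.

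*First term.* Take $B=\emptyset$. A maximal set of unit vectors with pairwise inner products at most $1/2$ has size $N\ge\max\{2,e^{d/8}\}$, by the spherical cap bound. Draw $a$ uniformly from this set, and give every worker an independent copy of $\mathcal D(a,k)$. Choose $k$ as above with $x=\sqrt{d/(400m\rho)}$.

Let $P_a$ be the transcript law given $a$, and let $P_0$ be the law for all-zero data. By the product form, $\ln(P_a/P_0)$ is a sum over workers. The expectation of its $i$th term is the divergence in (21), with the other workers' data drawn as under $P_a$. Hence

$$\mathrm{KL}(P_a\|P_0)\le7mk^2\rho<\tfrac16\ln N\le\mathrm{kl}(3/4\,\|\,1/N).$$

By Fano's inequality, no decoder recovers $a$ with probability $3/4$ or more.

By Chebyshev's inequality, $\bar z=sa$ with $s\ge kG/(2n_0)$, except with probability at most $1/100$. If $\|\hat z-\bar z\|<s/4$, maximizing the inner product with $\hat z$ recovers $a$. So the error is at least $kG/(8n_0)$ with probability at least $0.24$. This gives the first term of (20).

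*Second term.* Assume $b\ge1$. Put $\gamma=\alpha/100$, fix $a$, and choose $k$ with $x=\gamma/(2\sqrt\rho)$. For a given worker, let $q^0$ and $q^1$ be its honest strategies on zero data and on $\mathcal D(a,k)$. By (21) and Pinsker's inequality, their transcript laws are within $\gamma$ in total variation under every behavior of the others.

We extract a common part of the two strategies, following the idea of [18]. Define $V=\min\{q^0,q^1\}$ at the leaves. At an internal node, let $V$ be the sum over the children if this worker speaks, and the minimum over the children otherwise. By backward induction, $V\le\min\{q^0,q^1\}$ everywhere. At the root, $V$ is the smallest overlap of the two transcript laws over deterministic behaviors of the others, so it is at least $1-\gamma$.

Now define $Q$ from the root downward, starting with the value $1-\gamma$. Where this worker speaks, split $Q$ among the children in proportion to $V$. Elsewhere, copy it. Then $Q\le V$. Thus $\tilde q^{\,\iota}=(q^\iota-Q)/\gamma$ is a strategy for each $\iota\in\{0,1\}$, and

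$$q^0+\gamma\tilde q^{\,1}=q^1+\gamma\tilde q^{\,0}.\tag{22}$$

In world $\iota$, each worker independently is Byzantine with probability $\gamma/(1+\gamma)$ and then follows $\tilde q^{\,1-\iota}$. Otherwise it is honest with data of type $\iota$. By (22), both worlds have the same transcript law.

Markov's inequality gives $|B|\le b$ except with probability at most $0.01$. Given such a set $B$, world 0 has $\bar z=0$. In world 1, Chebyshev's inequality gives $\|\bar z\|\ge kG/(2n_0)$, except with probability at most $0.02$.

The event $\|\hat z\|\ge kG/(4n_0)$ has the same probability in both worlds. So in one of them, with probability at least $0.47$, the instance is admissible and the error is at least $kG/(4n_0)$. This gives the second term of (20).

*Third term.* Assume $b\ge1$. Let $b$ workers run the protocol on records all equal to $(\Gamma/\alpha)a$, which have norm at most $G$. Let all other records be zero.

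If these $b$ workers are Byzantine, then $\bar z=0$. If they are honest, then $\bar z=\Gamma a$, and the left side of (2) is at most $\Gamma^2/\alpha\le\zeta^2$. The two transcript laws coincide, so $\Gamma/2$ is unavoidable. □
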